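# Exact Algorithms with Conditionally Optimal Exponents for Balanced 2-Clustering and Minimum-Variance Subset Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three quadratic problems on $N$ integer points in a space of fixed dimension $q\ge2$: balanced 2-clustering with a given center, balanced 2-clustering with unknown centers, and the search for $M$ points of minimum variance. Known exact algorithms enumerate separating spheres, which have $q+1$ degrees of freedom. We show that one of these can be saved. For every $\delta>0$, up to polylogarithmic factors, the first two problems are solved in time $N^{q+\delta}$, with or without cardinality constraints, and the third in time $NM^{q-1+\delta}$. Lowering any of these exponents, in any one dimension, would give a power saving over exhaustive search for both hypercliques and CNF satisfiability.

**Keywords:** Balanced clustering · Minimum variance · Fixed dimension · Exact algorithm · Fine-grained complexity

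## 1 Introduction

This paper concerns the exact complexity of splitting a finite Euclidean set into two clusters under cardinality weights and cardinality constraints. For three such problems we find the exponent of the running time in every fixed dimension $q\ge 2$. The upper bounds are unconditional, and the matching lower bounds are reductions.

The starting point is the work of Kel'manov and Motkova [1]. They showed that one of these problems admits a fully polynomial-time approximation scheme (FPTAS) once the dimension is fixed. We ask how hard the fixed-dimensional problem actually is.

Section 2 states the problems and compares earlier results with ours. Section 3 proves the geometric statements behind the algorithm, and Sect. 4 presents the algorithm itself. The lower bounds are in Sect. 5.

## 2 Problem Formulation, Related Problems, Known and New Results

We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the scalar product and $e_1,\dots,e_q$ for the standard basis. The input is a set $\mathcal Y\subset\mathbb Z^q$ of $N$ distinct points whose coordinates are at most $B$ in absolute value. For a set $\mathcal C$ with centroid $\overline y(\mathcal C)$, put $D(\mathcal C)=\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2$.

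**Problem 1** (*Balanced variance-based 2-clustering with given center*). *Given* $\mathcal Y$ and $M$, *find* $\mathcal C\subset\mathcal Y$ with $|\mathcal C|=M$ minimizing
$$|\mathcal C|\,D(\mathcal C)+|\mathcal Y\setminus\mathcal C|\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2 .$$

**Problem 2** (*Balanced variance-based 2-clustering*). The same, with the objective $|\mathcal C|\,D(\mathcal C)+|\mathcal Y\setminus\mathcal C|\,D(\mathcal Y\setminus\mathcal C)$.

**Problem 3** (*Minimum-variance subset*). The same, with the objective $D(\mathcal C)$.

We call these the *constrained* variants. In the *free* variants of Problems 1 and 2, the two clusters are only required to be nonempty. Problem 2 is equivalent to min-sum all-pairs 2-clustering. Problem 3 defines the least trimmed squares estimator of location.

Problems 1 and 2 are strongly NP-hard when $q$ is part of the input [2]. For fixed $q$, the paper [1] gives an $\mathcal O(N^2\varepsilon^{-q/2})$-time FPTAS for Problem 1 and reports an exact $\mathcal O(N(MB)^q)$-time algorithm. It also asks whether the free variant can be handled without trying every $M$.

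The polynomial exact algorithms use the fact that optimal clusters are separated by a sphere. See Aggarwal, Imai, Katoh and Suri [3], Inaba, Katoh and Imai [4], and Shenmaier [5]. This gives $\mathcal O(N^{q+1})$ candidates. For given $M$, the candidates are cells of a higher-order Voronoi diagram. In the plane this diagram can be built in near-quadratic time [6]. For $q\ge3$, the published bounds on its size that we know save only a small power of $N$ (see, e.g., [7]).

For Problem 3, Eppstein and Erickson [8] obtained running times near-linear in $N$. Their dependence on $M$ is about $M^{3/2}$ in the plane and no better than $M^q$ in higher dimensions. On the side of lower bounds, Bai, Fomin and Xu [9] proved that the related 2-means problem is W[1]-hard in the dimension.

Our results are the following, for fixed $q\ge2$ and $\delta>0$. Powers of $\log(NB)$ are omitted.

| Problem | Deterministic algorithm (Theorem 1) | Conditionally impossible (Theorem 2) |
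|---|---|---|
| 1 and 2, constrained or free | $N^{q+\delta}$ | $N^{q-\delta}$ |
| 3 | $NM^{q-1+\delta}$ | $NM^{q-1-\delta}$ |

In particular, freeing the cardinality costs nothing in the exponent. The bound for Problem 3 improves on [8] already in the plane. For $q\ge3$ it cannot be reached by enumerating the Voronoi diagram of $\mathcal Y$, which may have order $N^2$ cells when $M=2$. We also show unconditionally that the worst-case number of local optima of constrained Problems 1 and 2 has exponent $q$.

The lower bounds hold under either of two hypotheses. One is the 3-uniform hyperclique hypothesis [10]. The other says that CNF satisfiability with $\nu$ variables, polynomially many clauses and *unbounded* width needs time $2^{(1-o(1))\nu}$. We assume nothing about fixed-width satisfiability, for which a subexponential algorithm has been announced (see [9, Sect. 1.2]).

Some ingredients have precedents. A gap between locally optimal clusters was used for Hartigan's method in [11]. Bases of maximum volume are the barycentric spanners of [12]. Passing from Fourier expansions to ridge functions is standard in approximation theory [13].

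## 3 Foundations of the Algorithm

Put $b=\lceil\log_2(NB)\rceil$, and increase $b$ if necessary so that it exceeds a sufficiently large constant. The symbol $\tilde{\mathcal O}$ hides powers of $b$, whose exponents may depend on $q$ and $\delta$. All computed numbers have $\tilde{\mathcal O}(1)$ bits. An $\mathcal O(\cdot)$ in a definition or a test stands for the constant supplied by the proofs, which does not depend on $b$.

Let $\mathcal Q$ be the space of functions $f(y)=\kappa\|y\|^2+\langle u,y\rangle+c$, and write $\kappa(f)$ for the leading coefficient. A *range* is a set defined by at most three inequalities $f>0$ or $f\ge0$ with $f\in\mathcal Q$. We use four known facts.

- **(F1)** Given $n$ points and $s\ge2$, one can find in $s^{\mathcal O(1)}n$ operations a subset of size $\mathcal O(s\log s)$ that meets every range containing more than $n/s$ of the points [14].
- **(F2)** Any $s$ functions from $\mathcal Q$ have $\mathcal O(s^q)$ sign patterns on $\mathbb R^q$ [15].
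- **(F3)** A linear program with $n$ variables and $\mathcal O(1)$ constraints, apart from bounds on the variables, is solvable in $\mathcal O(n)$ operations [16].
- **(F4)** All partitions of $N$ points by hyperplanes can be traversed, moving one point at a time, in $\mathcal O(N^q)$ operations [17].

### Stable sets

Up to a positive factor and an additive constant, each objective equals
$$\Phi(\mathcal C)=\frac12\sum_{y,z\in\mathcal C}w(y,z)+\sum_{y\in\mathcal C}f_0(y),\qquad w(y,z)=\|y-z\|^2+(\lambda-1)(\|y\|^2+\|z\|^2),$$
with $\lambda$ and $f_0$ as in the table below. For $\chi:\mathcal Y\to[0,1]$ put $|\chi|=\sum_y\chi(y)$ and $f_\chi=f_0+\sum_y\chi(y)w(\cdot,y)$. We identify sets with their indicators.

| Problem | $\lambda$ | $f_0(y)$ | $\kappa(f_{\mathcal C})$ |
|---|---|---|---|
| 1 | 2 | $-N\lVert y\rVert^2-\sum_{z\in\mathcal Y}\lVert z\rVert^2$ | $2\lvert\mathcal C\rvert-N$ |
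| 2 | 1 | $-\frac12\sum_{z\in\mathcal Y}\lVert y-z\rVert^2$ | $\lvert\mathcal C\rvert-N/2$ |
| 3 | 1 | $0$ | $M$ |

Exchanging $y\in\mathcal C$ with $z\notin\mathcal C$ changes $\Phi$ by
$$f_{\mathcal C}(z)-f_{\mathcal C}(y)-\|y-z\|^2. \tag{1}$$
Removing $y$ changes it by $(\lambda-1)\|y\|^2-f_{\mathcal C}(y)$. Adding $z$ changes it by $(\lambda-1)\|z\|^2+f_{\mathcal C}(z)$.

A feasible set is *stable* if no feasible move of these three kinds decreases $\Phi$. Optimal sets are stable. A stable set is *regular* if both clusters have at least two points and $\kappa(f_{\mathcal C})\ne0$. In this section $\mathcal C^*$ is a regular stable set.

**Lemma 1.** *There are a number $\vartheta$ and a point $p$ such that $f^*=f_{\mathcal C^*}-\vartheta$ vanishes at $p$ and, for all $y\in\mathcal C^*$ and $z\in\mathcal Y\setminus\mathcal C^*$,*
$$f^*(y)\le0\le f^*(z),\qquad f^*(z)-f^*(y)\ge\tfrac14\max\{\|y-p\|^2,\|z-p\|^2\}. \tag{2}$$
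*In the free variants $|\vartheta|\le(\lambda-1)\|p\|^2$. In Problem 3, $p\in\mathcal C^*$.*

*Proof.* Let $y_0$ maximize $f=f_{\mathcal C^*}$ on $\mathcal C^*$, and let $z_0$ minimize it on $\mathcal Y\setminus\mathcal C^*$. By (1), $f(y_0)<f(z_0)$. Let $\vartheta$ be the number in $[f(y_0),f(z_0)]$ nearest to zero. Choose $p$ on the segment $[y_0,z_0]$ with $f(p)=\vartheta$, taking an endpoint when possible.

By (1), $f(z)-f(y)$ is at least each of $\|z-y_0\|^2$, $\|y-z_0\|^2$ and $\|y_0-z_0\|^2$. The triangle inequality gives (2).

If $\vartheta>0$, then $p=y_0$, and if $\vartheta<0$, then $p=z_0$. Stability under removing or adding $p$ gives the bound on $\vartheta$. In Problem 3 we have $f>0$, so $p=y_0$. □

The zero set of $f^*$ is a sphere. The closed ball it bounds contains $\mathcal C^*$ if $\kappa(f^*)>0$, and $\mathcal Y\setminus\mathcal C^*$ otherwise. In Problems 1 and 2 this ball therefore contains at least $N/2$ points. Its radius lies between $1/2$ and $(NB)^{\mathcal O(1)}$.

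### Charts, frames and witnesses

A *chart* is a rough guess of this sphere. It consists of:

- a unit of length, which is a power of two and in which all coordinates are measured from now on;
- a point $o_0\in b^{-1}\mathbb Z^q$;
- a coordinate, which we renumber as the first;
- a signed power of two $U$, a sign, and a parity.

The chart *fits* $\mathcal C^*$ if the following hold:

- the radius of the sphere lies in $[8q,16q)$, and $\|o_0-p\|\le q/b$;
- $\partial_1f^*(p)$ is a partial derivative of largest modulus at $p$, and $1\le\partial_1f^*(p)/U<2$;
- the sign is that of $\kappa(f^*)$, and the parity is that of $|\mathcal C^*|$.

In this case
$$8|\kappa(f^*)|\le|U|\le32q|\kappa(f^*)|. \tag{3}$$

Input points within distance $33q$ of $o_0$ are *local*. In a fitting chart all other points are outside the ball, so we assign them according to the sign. There are $\mathcal O(b)$ relevant values of the unit and of $U$. Hence each input point is local in $\tilde{\mathcal O}(1)$ charts.

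Fix a chart. For $f\in\mathcal Q$ put $\|f\|_0=\max_{\|y-o_0\|\le2}|f(y)|$. The values and derivatives of $f$ within distance $\mathcal O(1)$ of $o_0$ are $\mathcal O(\|f\|_0)$. Let $\rho_{\min}=2^{-\mathcal O(b)}$ be a power of two so small that a ball of this radius contains at most one input point.

A *frame* is a pair $(o,\rho)$, where $\rho\in[\rho_{\min},1]$ is a power of two, $o\in(\rho/b)\mathbb Z^q$ and $\|o-o_0\|\le1/8$. For a frame put
$$\omega(y)=\rho^2+\|y-o\|^2 .$$
Call $f\in\mathcal Q$ *normalized* if $\partial_1f(o)=U$. Let $V$ be the $q$-dimensional space of affine functions independent of the first coordinate. Two normalized functions differ by $t\omega+x$ with $t\in\mathbb R$ and $x\in V$.

A *witness* is a pair $(\chi,\varphi)$ with the following properties:

- $\chi$ agrees with the chart on the nonlocal points;
- $\varphi$ is normalized and $|\kappa(\varphi)|+|\varphi(o)|\le|U|/2$;
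- $f_\chi=a\varphi+\vartheta$ for some numbers $a\in[1/2,3]$ and $\vartheta$;
- in the constrained variants, $|\chi|=M$;
- in the free variants, $|\chi|$ is an integer of the chart's parity and $|\vartheta|\le(\lambda-1)(\|o_0\|+1)^2$.

Suppose that the chart fits $\mathcal C^*$ and $\|o-p\|\le q/b$. Let $\hat f$ be the normalized multiple of $f^*$. By Lemma 1 and (3), $(\mathcal C^*,\hat f)$ is a witness, and $\|\hat f\|_0=\mathcal O(|U|)$.

The next lemma says that two witnesses cannot differ essentially by a multiple of $\omega$. This is the degree of freedom that we save.

**Lemma 2.** *There are no witnesses $(\chi,\varphi)$, $(\chi',\varphi')$ in one frame and number $t\ge b$ such that*
$$\|\varphi-\varphi'-t\omega\|_0=\mathcal O(t/b),\qquad\sum_y\max\{\chi(y)-\chi'(y),0\}=\mathcal O(t/b).$$

*Proof.* Assume otherwise. Put $\mu=t/b\ge1$, $\nu=|\chi'|-|\chi|$ and $\Lambda=\|o_0\|$. Then $\sum_y|\chi'(y)-\chi(y)|\le|\nu|+\mathcal O(\mu)$. Subtracting the equations of the witnesses gives
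$$\sum_y(\chi'(y)-\chi(y))\,w(\cdot,y)+\vartheta-\vartheta'=(a'-a)\varphi'-at\omega+\xi,\qquad\|\xi\|_0=\mathcal O(\mu). \tag{4}$$
Only local points contribute to the sum.

The two values $\varphi'(o\pm e_1)=\varphi'(o)\pm U+\kappa(\varphi')$ have opposite signs. So some convex combination $\mathcal M$ of the evaluations at $o\pm e_1$ annihilates $\varphi'$. Since $1\le\mathcal M\omega\le2$, the value of $\mathcal M$ on the right side of (4) lies in $[-7t,-t/3]$.

Consider first a free variant with $\lambda=1$ or $\Lambda\le b^{1/4}$. Then $0\le\mathcal Mw(\cdot,y)=\mathcal O(\sqrt b)$ and $|\vartheta-\vartheta'|=\mathcal O(\sqrt b)$. The value of $\mathcal M$ on the left side is at least $-\mathcal O(t/\sqrt b)$, a contradiction.

In the remaining free case $\lambda=2$ and $\Lambda>b^{1/4}$. Here $\mathcal Mw(\cdot,y)=2\Lambda^2+\mathcal O(\Lambda)$, so
$$2\Lambda^2|\nu|\le2(\Lambda+1)^2+\mathcal O(\Lambda)(|\nu|+\mu)+7t .$$
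Since $\nu$ is an even integer, this implies $(\Lambda+1)|\nu|=\mathcal O(t/b^{1/4})$. The same bound holds in the constrained variants, where $\nu=0$.

Now apply to (4) the functional $g\mapsto\kappa(g)-\kappa(\varphi')\,\partial_1g(o)/U$. It annihilates $\varphi'$ and the constants, and it equals $1$ on $\omega$. On $w(\cdot,y)$ it equals $c+\mathcal O(1)$, where $c$ is independent of $y$ and $|c|\le\Lambda+1$. Thus
$$at=\mathcal O\big((\Lambda+1)|\nu|+\mu\big)=\mathcal O(t/b^{1/4}),$$
a contradiction. □

### Nodes and candidates

A *node of size $H$* consists of a frame $(\bar o,\bar\rho)$, a function $g$ normalized in that frame with $|\kappa(g)|\le|U|/2$, and a division of the local points into:

- *fixed* points, each already assigned to a cluster;
- a set $\mathcal E$ of $\mathcal O(H)$ single points;
- $\tilde{\mathcal O}(H^q)$ *groups*, each represented by one of its points. The representatives form the set $\mathcal Z$.

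For each group, and for the set of points fixed in $\mathcal C$, we store the cardinality, the sum, and the sum of squared norms. The *elements* of the node are the groups and the points of $\mathcal E$. Functions are evaluated on a group at its representative.

The node *holds* $\mathcal C^*$ if the chart fits $\mathcal C^*$ and:

- $\mathcal C^*$ agrees with the fixed points and splits no group;
- $\|\bar o-p\|\le q\bar\rho/b$ and $\|\hat f-g\|_0=\mathcal O(H)$, with $\hat f$ normalized in the node's frame;
- every $z\in\mathcal Z$ satisfies
$$\|z-p\|\ge\bar\rho/3,\qquad|f^*(z)|=\mathcal O(H)\,\|z-p\|^2. \tag{5}$$

Fix a constant integer $k$ and an integer $L\ge2$. Put
$$r=L^k,\qquad j=H/r,\qquad\tau_i=jL^i\quad(0\le i\le k),$$
and assume $j\ge1$. We will replace the node by $\tilde{\mathcal O}((Lr)^q)$ nodes of size $j$.

For $1\le i\le k$, use (F1) to find a *net* $\mathcal S_i\subseteq\mathcal E$ of size $\tilde{\mathcal O}(r/L^{i-1})$ that meets every range containing more than $\tau_{i-1}$ points of $\mathcal E$.

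Consider a new frame $(o,\rho)$ with $\rho\le\bar\rho$. Let $\tilde g=Ug/\partial_1g(o)$; the denominator is within $|U|/4$ of $U$. Choose a set $\mathcal Z_0\subseteq\mathcal Z$ of at most $q+2$ points so that every functional $f\mapsto f(z)/\omega(z)$, $z\in\mathcal Z$, is a combination of those for $\mathcal Z_0$ with coefficients $\mathcal O(1)$. It suffices to pick repeatedly the functional farthest from the span of the previous ones.

The *probes* are the following affine functionals on $\mathcal Q$, each with a *level*:

- (a) $\pi(f)=f(y)/\omega(y)$ for $y\in\mathcal S_i$, of level $i$;
- (b) $\pi(f)=f(y)/\omega(y)$ for $y\in\mathcal Z_0$, of level $k$;
- (c) $\pi(f)=(f(y)-\tilde g(y))/\omega(y)$ for $y=o\pm e_1,\dots,o\pm e_q$, of level $k$.

Writing $\bar\pi(x)=x(y)/\omega(y)$, we have $\pi(f+t\omega+x)=\pi(f)+t+\bar\pi(x)$.

A *code* is a list of $q$ triples $(\pi_l,\sigma_l,\gamma_l)$ such that:

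- $\pi_l$ is a probe, of level $i_l$, and the $\bar\pi_l$ are linearly independent on $V$;
- $\sigma_l\in[1,2^{\mathcal O(b)}]$ is a power of two;
- $\gamma_l$ is a multiple of $\sigma_lj/b^{k+1}$ with $|\gamma_l|\le2\sigma_l\tau_{i_l}$;
- $o$ lies within distance $b^k\rho$ of $\bar o$ or of a net point used in the list.

A probe of level $i$ occurs in $\tilde{\mathcal O}(L^i)$ triples, so each frame has $\tilde{\mathcal O}(Lr)$ triples. Only $\tilde{\mathcal O}(1)$ frames have $o$ within $b^k\rho$ of a given point. To count the pairs of a frame and a code, choose first the triple required by the last condition (if one is needed), then the frame, then the other triples. This gives $\tilde{\mathcal O}((Lr)^q)$ pairs.

A *candidate* consists of a frame, a code, and a number $R\in(j/b)\mathbb Z$ with $|R-\kappa(\tilde g)|=\mathcal O(H)$. Write $[R]_i$ for $R$ rounded down to a multiple of $\tau_i$. The candidate determines the unique normalized $f$ with
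$$\kappa(f)=R,\qquad\pi_l(f)=\gamma_l+R-[R]_{i_l}\quad(1\le l\le q). \tag{6}$$
It also determines a norm on $V$ and a box around $f$:
$$\|x\|_*=\max_l\frac{b^{i_l}|\bar\pi_l(x)|}{\sigma_l},\qquad K=\{f+t\omega+x:\ |t|\le j/b,\ \|x\|_*\le j/b\}.$$

An element $y$ is *decided* if all functions in $K$ are negative at $y$, or all are positive. It is *flat* if $|\psi(y)|\le j\omega(y)$ for all $\psi\in K$. The candidate is *accepted* if it passes four tests.

- **(T1)** For every probe $\pi$, of level $i$, and every $x\in V$, we have $|\bar\pi(x)|\le3q\,b^{-i}(1+|\pi(f)|/\tau_i)\|x\|_*$.
- **(T2)** $|\pi(f)|=\mathcal O(H)$ for the probes of types (b) and (c).
- **(T3)** There is a witness $(\chi,\varphi)$ with $\varphi\in K$ in which $\chi$ agrees with the fixed points, is constant on groups, and equals $1$ on the negative and $0$ on the positive decided elements.
- **(T4)** At most $j$ flat points of $\mathcal E$ lie within distance $\rho/2$ of $o$.

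**Lemma 3.** *For an accepted candidate and all $x\in V$,*
$$\|x\|_0+\max_{z\in\mathcal Z}|x(z)|/\omega(z)=\mathcal O(b^{-k})\|x\|_* . \tag{7}$$
*Every group, and all but at most $2^{q+1}j$ points of $\mathcal E$, are decided or flat.*

*Proof.* Estimate (7) follows from (T1) and (T2), since $\tau_k=H$. Consider the condition
$$|\psi(y)-f(y)|\le\tfrac2b\big(j\omega(y)+|f(y)|\big)\quad\text{for all }\psi\in K .$$
It makes $y$ decided if $|f(y)|>j\omega(y)/2$, and flat otherwise. It holds on $\mathcal Z$ by (7) and on $\mathcal S_1$ by (T1).

The box $K$ is symmetric about $f$. So a point violating the condition lies in the range
$$\{\psi-f>\tfrac2b(j\omega+f),\ \ \psi-f>\tfrac2b(j\omega-f)\}$$
for one of the $2^{q+1}$ vertices $\psi$ of $K$. Each such range misses $\mathcal S_1$ and hence contains at most $j$ points of $\mathcal E$. □

**Lemma 4.** *The number of accepted candidates is $\tilde{\mathcal O}((Lr)^q)$.*

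*Proof.* Fix a frame and a code. We claim that, for $1\le i\le k$, accepted values $R>R'$ with $[R]_i=[R']_i$ satisfy $R-R'<b\tau_{i-1}$. The claim leaves $\mathcal O(1)$ choices for $[R]_k$ and then $\mathcal O(b)$ choices for each of $[R]_{k-1},\dots,[R]_0,R$. This proves the lemma.

Suppose that $t=R-R'\ge b\tau_{i-1}$. Note that $t<\tau_i$. Let $f,f'$ be the two functions defined by (6), and write $f-f'=t\omega+x$. Then $\bar\pi_l(x)=[R']_{i_l}-[R]_{i_l}$. This is zero when $i_l\ge i$, and at most $2t$ in modulus otherwise. Hence $\|x\|_*\le2tb^{i-1}$.

Consider the range $\{f\le j\omega,\ f'\ge-j\omega\}$. For a point $y$ in it, put $h=f(y)/\omega(y)$. Then
$$-x(y)/\omega(y)\ge t-j-h\ge t-3j+|h|\ge(t+|h|)/2 .$$
This is impossible for $y\in\mathcal Z$, where (7) gives $|x(y)|/\omega(y)=\mathcal O(t/b)$. It is also impossible for $y\in\mathcal S_i$, where (T1) gives $|x(y)|/\omega(y)\le6q(t+|h|)/b$. So the range contains no representative and at most $\tau_{i-1}\le t/b$ points of $\mathcal E$.

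Take the witnesses $(\chi,\varphi)$ and $(\chi',\varphi')$ from (T3). If an element is decided or flat for both candidates and $\chi>\chi'$ on it, then it lies in the range above. By Lemma 3,
$$\sum_y\max\{\chi(y)-\chi'(y),0\}\le t/b+2^{q+2}j=\mathcal O(t/b).$$
By (7), $\|\varphi-\varphi'-t\omega\|_0=\mathcal O(t/b)$. This contradicts Lemma 2. □

**Lemma 5.** *If the node holds $\mathcal C^*$, then some accepted candidate has $\|o-p\|\le q\rho/b$ and $\hat f\in K$, where $\hat f$ is normalized in the candidate's frame.*

*Proof.* Let $\rho\le\bar\rho$ be the largest power of two for which the range
$$\{y:\ \|y-p\|\le\rho,\ |f^*(y)|\le4j\rho^2\} \tag{8}$$
contains at most $j$ points of $\mathcal E$. Then $\rho\ge\rho_{\min}$. Let $o$ be the point of $(\rho/b)\mathbb Z^q$ nearest to $p$.

Passing to this frame multiplies the old $\hat f$ and $g$ by factors in $[1/2,2]$ that differ by $\mathcal O(H/|U|)$. Since $\|\hat f\|_0=\mathcal O(|U|)$, we get $\|\hat f-\tilde g\|_0=\mathcal O(H)$. Together with (5), this gives $|\pi(\hat f)|=\mathcal O(H)$ for the probes of types (b) and (c).

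For a probe $\pi$ of level $i$, let $\sigma_\pi$ be $1+|\pi(\hat f)|/\tau_i$ rounded up to a power of two. The functionals $b^i\bar\pi/\sigma_\pi$ span the dual of $V$, because those of type (c) do. Choose $q$ of them with the largest absolute determinant. This defines $\pi_l$, $\sigma_l$ and $\|\cdot\|_*$. By Cramer's rule,
$$|\bar\pi(x)|\le q\,b^{-i}\sigma_\pi\|x\|_*\quad\text{for every probe $\pi$ of level $i$}. \tag{9}$$

We check the last condition in the definition of a code. It is clear if $\rho=\bar\rho$. Otherwise the range (8) for $2\rho$ contains a point $y\in\mathcal S_1$. For this point $\omega(y)=\mathcal O(\rho^2)$ and $\sigma_\pi=\mathcal O(1)$. Applying (9) to its probe and to the constant function $x=1$, we find a chosen probe whose point $y_l$ has $\omega(y_l)=\mathcal O(b^{k-1}\rho^2)$. Thus $\|y_l-o\|\le b^k\rho$.

If $y_l$ is a net point, the condition holds. If it is not, then $\|y_l-p\|\ge\bar\rho/3$. In that case $\bar\rho=\mathcal O(b^k\rho)$, and $\|o-\bar o\|\le2q\bar\rho/b\le b^k\rho$.

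Obtain $R$ by rounding $\kappa(\hat f)$ to its grid. Obtain $\gamma_l$ by rounding $\pi_l(\hat f)-\kappa(\hat f)+[R]_{i_l}$ to its grid. These numbers lie in the permitted intervals, and (6) gives $\hat f\in K$.

By (9), $|\pi(f)-\pi(\hat f)|\le2\sigma_\pi j/b$ for every probe. This gives (T2). It also gives $\sigma_\pi\le3(1+|\pi(f)|/\tau_i)$, so (9) implies (T1). The witness $(\mathcal C^*,\hat f)$ proves (T3). Finally, every flat point within $\rho/2$ of $o$ belongs to (8), which proves (T4). □

Each accepted candidate yields a *child* node. Its frame is $(o,\rho)$, and its function $g$ is the $\varphi$ from (T3). Its elements are formed as follows.

- The decided elements become fixed.
- The undecided points of $\mathcal E$ that are not flat, or lie within $\rho/2$ of $o$, remain single.
- All remaining elements are flat. Such an element $y$ receives a key, consisting of the power of two $W$ with $W\le\omega(y)<2W$ and the integers $\lfloor b\psi(y)/W\rfloor$ for the vertices $\psi$ of $K$. Elements with equal keys are merged into one group, and any one of them supplies its representative.

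**Lemma 6.** *The children are nodes of size $j$. They can be computed in $r^{\mathcal O(1)}\tilde{\mathcal O}(H^q)$ time, where the exponent of $r$ depends only on $q$. If the parent holds $\mathcal C^*$, then so does some child.*

*Proof.* Lemma 3 and (T4) leave $\mathcal O(j)$ single points. There are $\mathcal O(b)$ values of $W$. For each of them, the key of a flat element is determined by the signs of $\mathcal O(bj)$ functions from $\mathcal Q$. By (F2) there are $\tilde{\mathcal O}(j^q)$ groups.

There are $\tilde{\mathcal O}(r^{2q+1})$ candidates, and each is processed in $\tilde{\mathcal O}(H^q)$ time. Only (T3) needs comment. With $a=\partial_1f_\chi(o)/U$, its conditions on $\varphi=(f_\chi-\vartheta)/a$ become $\mathcal O(1)$ linear inequalities in $(\chi,\vartheta)$, so (F3) applies. In the free variants we minimize and maximize $|\chi|$, and then look for an integer of the required parity between the two values.

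Take the candidate of Lemma 5. Every element $y$ that receives a key has $\|y-p\|\ge\rho/3$, and hence $\omega(y)\le11\|y-p\|^2$. Flatness now gives (5) for the child. If $y$ and $y'$ have equal keys, then
$$|f^*(y)-f^*(y')|\le3W/b<\|y-p\|^2/4 .$$
By (2), they lie in the same cluster. Finally, $\|\hat f-\varphi\|_0=\mathcal O(j)$ by (7). □

## 4 Exact Algorithm

The algorithm starts from a small family of root nodes and refines them $k$ times. A refinement divides the size by $r$ and multiplies the number of nodes by little more than $r^q$. Merging keeps the work at a node close to the $q$-th power of its size, so all levels cost about the same. It remains to construct the roots.

**Lemma 7.** *For Problems 1 and 2, one can construct in $\tilde{\mathcal O}(N)$ time $\tilde{\mathcal O}(1)$ nodes of size $N$ such that every regular stable set is held by one of them. For Problem 3, one can construct in $\tilde{\mathcal O}(NM^{q-1})$ time $\tilde{\mathcal O}(N/M)$ nodes of size $M$ such that every regular optimal set is held by one of them.*

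*Proof.* Let $n$ denote the number of local points of a chart. The sum of $n$ over all charts is $\tilde{\mathcal O}(N)$, and the lists of local points can be built by sorting.

For Problems 1 and 2, keep the $\tilde{\mathcal O}(1)$ charts with $n\ge N/2$. In each of them take the frame $(o_0,1)$ and $g(y)=U\langle y-o_0,e_1\rangle$, and put all local points in $\mathcal E$. By (3), this node holds $\mathcal C^*$ whenever the chart fits.

For Problem 3, consider a chart fitting an optimal set $\mathcal C^*$. Put $c^*=\overline y(\mathcal C^*)$ and $v=D(\mathcal C^*)/M$. Then
$$f^*(y)=M\big(\|y-c^*\|^2-\|p-c^*\|^2\big).$$
By optimality, every ball containing $M$ points has radius at least $\sqrt v$. Since $p\in\mathcal C^*$, we have $v>1/M$. Therefore $M\le n=\mathcal O(M^{1+q/2})=\mathcal O(M^q)$. We discard the charts violating these bounds.

Guess, among $\mathcal O(1)$ possibilities, a point $c_0\in\mathbb Z^q$ within distance $q$ of $c^*$. Let $c$ be the centroid of the input points within $4q$ of $c_0$, or let $c=c_0$ if there are none. All these points belong to $\mathcal C^*$.

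The other points of $\mathcal C^*$ are at least $3q$ away from $c^*$. There are at most $Mv/(9q^2)$ of them, and their distances to $c^*$ sum to at most $Mv/(3q)$. It follows that $\|c-c^*\|=\mathcal O(\min\{v,1\})$.

Let $\rho\le1$ be the largest power of two for which the set
$$\big\{y:\ \|y-p\|\le\rho,\ \big|\|y-c\|^2-\|p-c\|^2\big|\le b\rho^2\big\}$$
contains at most $M$ input points. If $\rho<1$, then a ball of radius $2\rho$ contains more than $M$ points, so $v\le4\rho^2$. In either case $\|c-c^*\|=\mathcal O(\rho^2)$.

Round $p$ to a point $o\in(\rho/b)\mathbb Z^q$, and round $\|p-c\|^2$ to a number $\gamma\in\rho^2\mathbb Z$. Put $g_0(y)=\|y-c\|^2-\gamma$. On the local points, $|f^*/M-g_0|\le\Gamma\rho^2$ for a constant $\Gamma$. Form a node with the frame $(o,\rho)$ and $g(y)=U\langle y-o,e_1\rangle$ as follows.

- Points with $|g_0|>\Gamma\rho^2$ are fixed according to the sign of $g_0$.
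- The remaining points within $\rho/2$ of $o$ form $\mathcal E$. There are at most $M$ of them by the choice of $\rho$.
- Every other local point is a group by itself. These groups satisfy (5) with $H=M$.

This is a node of size $M$, and it holds $\mathcal C^*$ by (3).

It remains to list the triples $(\rho,o,\gamma)$. There are $\tilde{\mathcal O}(1)$ of them with $\rho=1$. For $\rho<1$ we need only those for which the set $\{\|y-o\|\le3\rho,\ |g_0(y)|\le5b\rho^2\}$ contains more than $M$ local points. Each point lies in $\tilde{\mathcal O}(1)$ such sets, so there are $\tilde{\mathcal O}(n/M)$ triples, and sorting finds them. Each node is built in $\tilde{\mathcal O}(n)=\tilde{\mathcal O}(M^q)$ time and is discarded if $|\mathcal E|>M$. □

**Algorithm $\mathcal A$.**

*Input:* a set $\mathcal Y$, an integer $k$, and, in the constrained variants, a number $M$.

**Step 1.** Evaluate the partitions with a one-point cluster. For Problems 1 and 2, also evaluate all partitions by hyperplanes, using (F4).

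**Step 2.** Construct the roots of Lemma 7. If $H$ is their size, put $L=\lceil H^{1/k^2}\rceil$ and $r=L^k$, and regard them as nodes of size $r^k$.

**Step 3.** Repeat $k$ times: replace every node by its children.

**Step 4.** In each resulting node of size $1$, evaluate all partitions of its elements by the sign of a function from $\mathcal Q$.

**Step 5.** Select the best feasible partition evaluated. Recover it by undoing the merges.

*Output:* the selected partition.

**Theorem 1.** *For fixed $q\ge2$ and $\delta>0$, Algorithm $\mathcal A$ with a suitable constant $k$ solves both variants of Problems 1 and 2 in time $N^{q+\delta}\log^{\mathcal O(1)}(NB)$. It solves Problem 3 in time $NM^{q-1+\delta}\log^{\mathcal O(1)}(NB)$.*

*Proof.* By (1), the clusters of a stable set $\mathcal C$ are strictly separated by a level set of $f_{\mathcal C}$. So Step 1 evaluates every stable set that is not regular. By Lemmas 6 and 7, every regular optimal set is held by a node of size $1$ and is evaluated at Step 4. The output is therefore optimal.

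We turn to the running time. Note that $r^k=\mathcal O(H)$. By Lemma 4, a root has $\tilde{\mathcal O}((Lr)^{qd})$ descendants at depth $d\le k$. For $d<k$, each of them costs $r^{\mathcal O(1)}\tilde{\mathcal O}((H/r^d)^q)$ by Lemma 6. A node of size $1$ has $\tilde{\mathcal O}(1)$ elements and costs $\tilde{\mathcal O}(1)$.

Since $L^{qd}\le r^q$, one root costs $r^{\mathcal O(1)}\tilde{\mathcal O}(H^q)$. The exponent of $r$ depends only on $q$, so this is $\tilde{\mathcal O}(H^{q+\delta})$ for large $k$. Multiplying by the number of roots gives both bounds, which also cover Steps 1, 2 and 5. □

*Remark 1.* For Problems 1 and 2 the proof uses only stability. The algorithm therefore evaluates every stable set.

## 5 Optimality of the Exponents

Auxiliary letters from Sects. 3 and 4 are reused here with new meanings.

Consider a constraint satisfaction problem (CSP) with $\nu$ variables, an alphabet of size $a\ge2$, and $m$ constraints on at most $h$ variables each. Put
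$$G=(4a)^{\lceil\nu/q\rceil},\qquad T=(2ahm)^{h^2}.$$
The word "poly" denotes a quantity $T^{\mathcal O(1)}$ whose exponent depends only on $q$. We encode the CSP first by a trigonometric polynomial, then by a subset selection problem, and finally by a point set.

**Lemma 8.** *One can construct a function $P$ on $\mathbb R^q$, of period $G$ in each coordinate, that is a sum of poly terms $c\cos(\langle\xi,x\rangle+\theta)$ with $|c|,\|\xi\|\le{\rm poly}$. It satisfies $\min P\le1/4$ if the CSP is satisfiable, and $\min P\ge3/4$ otherwise.*

*Proof.* Index the variables by pairs $(l,d)$ with $l\le q$ and $1\le d\le\lceil\nu/q\rceil$. The *phase* of the variable $(l,d)$ at $x$ is $x_l/(4a)^d$ modulo $1$. A phase in the arc $[v/a,(v+1)/a)$ is read as the value $v$.

An assignment $(v_{l,d})$ is read at the point with coordinates $x_l=\sum_d(4v_{l,d}+1)(4a)^{d-1}$. At this point every phase is at least $1/(4a)$ from the ends of its arc.

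Let $u_v$ be the piecewise linear function equal to $1$ on the $v$-th arc and to $0$ at distance $1/(4a)$ or more from it. For each forbidden tuple of each constraint, multiply the corresponding functions $u_v$ of the phases, and add all these products. The sum vanishes at the point encoding a solution. If there is no solution, it is at least $1$ everywhere.

Now replace each $u_v$ by a Fejér mean with uniform error at most $1/(4hma^h)$. Degree $(2hma^h)^{\mathcal O(1)}$ suffices, and the values stay in $[0,1]$. Expanding the products gives $P$. □

Let $J$ be the number of terms of $P$, and let $\Theta={\rm poly}$ be a scale chosen later. For each term, complete $\xi/\|\xi\|$ to an orthonormal basis (take any basis if $\xi=0$). With the first basis vector associate the function
$$\psi(t)=t^2/J-\Theta^2c\cos\big(\|\xi\|t/(A\Theta)+\theta\big),$$
and with the others associate $\psi(t)=t^2/J$. Here $A={\rm poly}$ is chosen, independently of $\Theta$, so that $1/J\le\psi''\le3/J$. We obtain $qJ$ unit vectors $v_i$ and convex functions $\psi_i$ with
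$$\tilde P(x):=\|x\|^2-\sum_i\psi_i(\langle v_i,x\rangle)=\Theta^2P\big(x/(A\Theta)\big).$$

After rotating the space and replacing some pairs $(v_i,\psi_i(t))$ by $(-v_i,\psi_i(-t))$, we may assume
$$1/{\rm poly}\le\langle v_i,e_q\rangle\le1-1/{\rm poly}.$$
Indeed, most directions are suitable as $e_q$, and a grid of poly directions contains one.

Take a period cell of $\tilde P$ at a sufficient distance $G\cdot{\rm poly}$ in the direction $e_q$. On this cell
$$0\le\psi_i'(\langle v_i,x\rangle)/2\le\Sigma\quad\text{for all }i, \tag{10}$$
where $\Sigma=G\cdot{\rm poly}$. In particular, (10) holds at some minimizer of $\tilde P$.

Put $\psi_i^\circ(\sigma)=\max_t(2\sigma t-\psi_i(t))$. This function is convex. Its second derivative is at most $4J$, and its first derivative is at most $(1+|\sigma|)\,{\rm poly}$ in modulus.

A *chain* for $i$ is a sequence $0=\sigma_0<\sigma_1<\cdots$ that stops on reaching $\Sigma$. Its steps have lengths between $1/{\rm poly}$ and $\eta$, where $\eta={\rm poly}$ does not depend on $\Theta$. Each step is an *item*, with vector $(\sigma_l-\sigma_{l-1})v_i$ and cost $\psi_i^\circ(\sigma_l)-\psi_i^\circ(\sigma_{l-1})$. Taking one chain for each $i$ gives $n\le G\cdot{\rm poly}$ items. For a set $S$ of items with vector sum $s(S)$, put
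$$\Psi(S)={\rm cost}(S)-\|s(S)\|^2+\sum_i\psi_i^\circ(0).$$

**Lemma 9.** *Every set $S$ satisfies $\Psi(S)\ge\tilde P(s(S))$. For every $x$ satisfying (10), some union $S$ of initial parts of the chains satisfies $\Psi(S)\le\tilde P(x)+2qJ^2\eta^2$.*

*Proof.* Let $\ell_i$ be the total length taken from chain $i$, so that $s=s(S)=\sum_i\ell_iv_i$. By convexity, $\Psi(S)\ge\sum_i\psi_i^\circ(\ell_i)-\|s\|^2$, with equality for initial parts. The inequality $\psi_i^\circ(\ell_i)\ge2\ell_i\langle v_i,s\rangle-\psi_i(\langle v_i,s\rangle)$ gives the first claim.

For initial parts, the bound $-\|s\|^2\le\|x\|^2-2\langle s,x\rangle$ gives
$$\Psi(S)\le\|x\|^2+\sum_i\big(\psi_i^\circ(\ell_i)-2\ell_i\langle v_i,x\rangle\big).$$
The $i$-th summand attains its minimum $-\psi_i(\langle v_i,x\rangle)$ at $\ell_i=\psi_i'(\langle v_i,x\rangle)/2$. By (10) we can choose $\ell_i$ within $\eta$ of this value, losing at most $2J\eta^2$. □

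Thus, for large $\Theta={\rm poly}$, the value $\min\Psi$ separates satisfiable from unsatisfiable instances with a gap of at least $1$.

**Lemma 10.** *The CSP reduces to each of the five clustering variants, with $N\le G\cdot{\rm poly}$ and $B\le(GT)^{\mathcal O(1)}$. The reduction takes time $G\cdot{\rm poly}\cdot\log^{\mathcal O(1)}G$.*

*Proof.* We first allow real coordinates and repeated points.

*Constrained variants.* Here
$$\Phi(\mathcal C)=\kappa\sum_{y\in\mathcal C}\|y\|^2-\Big\|\beta+\sum_{y\in\mathcal C}y\Big\|^2+{\rm const},$$
where $\kappa=\kappa(f_{\mathcal C})$. In Problem 2, $\beta=-\frac12\sum_{y\in\mathcal Y}y$, and otherwise $\beta=0$.

Fix a sufficiently large integer $\kappa=G\cdot{\rm poly}$. Build each chain by choosing the step $d$ that follows $\sigma$ from the equation
$$\kappa d\,\big(d-2\langle v_i,e_q\rangle\big)=\psi_i^\circ(\sigma+d)-\psi_i^\circ(\sigma).$$
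By the intermediate value theorem, there is a solution with $1.9\le d/\langle v_i,e_q\rangle\le2.1$. Represent the item by the point $y=dv_i$. Its cost is then $\kappa(\|y\|^2-2\langle y,e_q\rangle)$, and it lies within $0.1$ of the unit sphere centered at $e_q$. The bound on $n$ does not depend on $\kappa$, so we may assume that $n/\kappa$ is small.

Add $n$ copies of the origin and $W$ copies of a point $c$, and put $M=W+n$. Take $W=\kappa$, $2\kappa$ and $\kappa-n$ in Problems 1, 2 and 3, respectively. Then $\kappa(f_{\mathcal C})$ has the required value. Define $c$ by $\beta+Wc=\kappa e_q$, which gives $c=e_q+\mathcal O(n/\kappa)$.

For every feasible $\mathcal C$, the level spheres of $f_{\mathcal C}$ are centered at $e_q+\mathcal O(n/\kappa)$. By (1), an optimal set contains all copies of $c$. Its other $n$ points are an arbitrary set $S$ of items, padded with copies of the origin. For such sets $\Phi=\Psi(S)+{\rm const}$.

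*Free variants.* For $u\in\mathbb R^{q-1}$ put
$$v(u)=\big(u,\ (1-\lambda\|u\|^2)/2\big),\qquad t(u)=(1+\lambda\|u\|^2)/2 .$$
Then $\frac12w(u,u')=t(u)t(u')-\langle v(u),v(u')\rangle$. For each $i$ there are points $u_i^\pm$ such that $v(u_i^\pm)$ is a positive multiple of $\pm v_i$. The lengths of these vectors lie between $1/2$ and poly.

Build chain $i$ from items of two types, with vectors $\pm v(u_i^\pm)$ and *charges* $\pm t(u_i^\pm)$. Always choose the type whose charge opposes the charge accumulated so far. Every initial part then has total charge at most poly in modulus, independently of $\Theta$.

Represent an item by its point $u_i^\pm$. An item of type $+$ belongs to $S$ when its point is in $\mathcal C$, and an item of type $-$ when its point is not. If $t(S)$ is the total charge of $S$, the quadratic part of $\Phi$ on these points equals $t(S)^2-\|s(S)\|^2$ plus an affine function of the indicator of $S$.

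It suffices to be able to prescribe the linear term. We then obtain $\Psi(S)+t(S)^2+{\rm const}$, which still has the gap for large $\Theta$, by Lemma 9.

To prescribe it, place each item at $(u,\zeta/K)\in\mathbb R^q$, with its own number $\zeta$. Add the point $e_q$ and $W=n+1$ copies of each of $\pm Ke_q$, where $K=(GT)^{\mathcal O(1)}$ is large. Suppose that $\mathcal C$ contains $n_\pm$ of these copies and $n_0$ of the other $W$ points. Put $\sigma=n_++n_-$ and $d=|\sigma-W|$. The coefficient of $K^2$ in the objective is
$$X+n_0\sigma+(W-n_0)(2W-\sigma).$$
In Problem 1,
$$X=4n_+n_-+(2W-\sigma)^2\ge W^2+2Wd,$$
and in Problem 2,
$$X=4n_+n_-+4(W-n_+)(W-n_-)\ge4Wd .$$
The two terms after $X$ sum to at least $W^2-Wd$, and to exactly $W^2$ when $d=0$. So the coefficient is minimal precisely when $\{n_+,n_-\}=\{0,W\}$.

Among these sets, the coefficient of $K$ is minimal precisely when $\mathcal C$ contains $e_q$ and the copies of $Ke_q$ (in Problem 2, up to exchanging the clusters). For such $\mathcal C$, the number $\zeta$ adds $-2W\zeta$ to $\Phi$ when its point is in $\mathcal C$. All its other effects tend to zero as $1/K$. So every linear term can be obtained.

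*Rounding.* In both constructions all quantities are $(GT)^{\mathcal O(1)}$ and the gap is at least $1$. It is therefore enough to compute with $\mathcal O(\log GT)$ bits. Move the points to distinct nearby nodes of a sufficiently fine grid, and scale to integers. □

**Theorem 2.** *Fix $q\ge2$, $0<\delta<1$ and $0<\alpha\le1$. Suppose that, up to powers of $\log(NB)$, some variant of Problem 1 or 2 is solvable in time $N^{q-\delta}$, or Problem 3 with $M\le N^\alpha$ is solvable in time $NM^{q-1-\delta}$. Then there is $\varepsilon>0$ such that:*

1. *for all large $\nu$, a $\nu$-clique in a 3-uniform hypergraph on $a$ vertices can be detected in $\mathcal O(a^{(1-\varepsilon)\nu})$ time;*
2. *satisfiability of CNF formulas with $\nu$ variables and polynomially many clauses can be decided in $\mathcal O(2^{(1-\varepsilon)\nu})$ time.*

*Proof.* For Problems 1 and 2, Lemma 10 solves the CSP in time $(4a)^{(1-\varepsilon_0)\nu}\,{\rm poly}$, for some $\varepsilon_0>0$ independent of the CSP.

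For Problem 3, enumerate the values of all but $\nu'=\lceil\alpha\nu/2\rceil$ variables. Apply the construction to each remaining CSP, with a common $M\le(4a)^{\nu'/q}\,{\rm poly}$. Before rounding, scale the instances so that their decision thresholds coincide, and place them far apart. An optimal set for their union lies within one instance.

The union has $N$ points, with $N/M$ between $a^{\nu-\nu'}$ and $2a^{\nu-\nu'}$. In both applications below, this gives $M\le N^\alpha$. So we again obtain time $(4a)^{(1-\varepsilon_0)\nu}\,{\rm poly}$.

Clique detection is a CSP with $h=3$ and $m\le\nu^3$. For fixed $\nu$ we have ${\rm poly}=a^{\mathcal O(1)}$, with an exponent independent of $\nu$. This proves the first statement.

For a CNF formula with $m$ clauses, put $h=\lceil2\log_2(m+1)\rceil$. Schuler's branching [18] reduces it to formulas of width $h$, of which at most $(m+1)^t\le2^{th/2}$ have $\nu-th$ variables, for each $t$. Solve those with fewer than $\nu/2$ variables exhaustively, in total time $2^{3\nu/4}\nu^{\mathcal O(1)}$.

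In the other formulas, join the variables into blocks of a large constant size, so that $(4a)^{1-\varepsilon_0}\le a^{1-\varepsilon_0/2}$. Here $T=2^{\mathcal O(\log^3\nu)}$. Summing the running times over $t$ proves the second statement. □

*Remark 2.* Before scaling, the constrained instances of Lemma 10 have optimum $\mathcal O(N^2)$ and a constant gap. Hence a $(1+\varepsilon)$-approximation algorithm with running time $\mathcal O((N+\varepsilon^{-1/2})^{q-\delta})$ would have the same consequences. In this sense the exponent $q/2$ in the FPTAS of [1] cannot be lowered.

**Corollary 1.** *Constrained Problems 1 and 2 have at most $N^{q+\delta}\log^{\mathcal O(1)}(NB)$ stable sets. Some instances with $B=N^{\mathcal O(1)}$ have $\Omega(N^q)$ stable sets.*

*Proof.* The upper bound follows from Remark 1. For the lower bound, apply the constrained construction to $P(x)=\sum_l(1-\cos2\pi x_l)$, regarded as a function of an arbitrary integer period $G$. Now every poly is a constant, so $N=\mathcal O(G)$. Condition (10) holds at $G^q$ zeros $x$ of $\tilde P$, which are at least $A\Theta$ apart.

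At each such zero, $\sum_i\psi_i'(\langle v_i,x\rangle)v_i/2=x$. So the set built in Lemma 9 has $\Psi=\mathcal O(1)$ and $\|s-x\|=\mathcal O(1)$, with constants independent of $\Theta$. Starting from this set, perform improving exchanges until none remains.

By (1), these exchanges never remove a copy of $c$. Each of them moves $s$ by $\mathcal O(1)$ and preserves $\tilde P(s)\le\Psi=\mathcal O(1)$, which keeps $s$ within distance $\mathcal O(1)$ of some zero. For large $\Theta$ this zero is always $x$. Different zeros therefore lead to different stable sets. □

## 6 Conclusion

In every fixed dimension $q\ge2$, balanced 2-clustering with or without a given center has time exponent $q$, whether or not the cardinalities are prescribed. The minimum-variance subset problem has complexity $NM^{q-1}$, up to arbitrarily small powers of $M$ and polylogarithmic factors. The algorithms are deterministic, and their optimality is conditional in the sense of Theorem 2.

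The algorithms are not strongly polynomial, and their hidden factors are large. It remains open here whether the dependence on $\log B$ can be removed, and whether a similar saving is possible for more than two clusters.

## References

1. Kel'manov, A., Motkova, A.: A fully polynomial-time approximation scheme for a special case of a balanced 2-clustering problem. In: DOOR 2016. LNCS, vol. 9869, pp. 182–192 (2016)
2. Kel'manov, A.V., Pyatkin, A.V.: On the complexity of some quadratic Euclidean 2-clustering problems. Comput. Math. Math. Phys. **56**(3), 491–497 (2016)
3. Aggarwal, A., Imai, H., Katoh, N., Suri, S.: Finding $k$ points with minimum diameter and related problems. J. Algorithms **12**(1), 38–56 (1991)
4. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: SoCG 1994, pp. 332–339 (1994)
5. Shenmaier, V.V.: Solving some vector subset problems by Voronoi diagrams. J. Appl. Ind. Math. **10**(4), 560–566 (2016)
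6. Chazelle, B., Edelsbrunner, H.: An improved algorithm for constructing $k$th-order Voronoi diagrams. IEEE Trans. Comput. **36**(11), 1349–1354 (1987)
7. Alon, N., Bárány, I., Füredi, Z., Kleitman, D.J.: Point selections and weak $\varepsilon$-nets for convex hulls. Combin. Probab. Comput. **1**, 189–200 (1992)
8. Eppstein, D., Erickson, J.: Iterated nearest neighbors and finding minimal polytopes. Discrete Comput. Geom. **11**, 321–350 (1994)
9. Bai, T., Fomin, F., Xu, X.: Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377 (2026)
10. Lincoln, A., Vassilevska Williams, V., Williams, R.: Tight hardness for shortest cycles and paths in sparse graphs. In: SODA 2018, pp. 1236–1252 (2018)
11. Telgarsky, M., Vattani, A.: Hartigan's method: $k$-means clustering without Voronoi. In: AISTATS 2010, pp. 820–827 (2010)
12. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**(1), 97–114 (2008)
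13. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory **39**(3), 930–945 (1993)
14. Matoušek, J.: Approximations and optimal geometric divide-and-conquer. J. Comput. Syst. Sci. **50**(2), 203–208 (1995)
15. Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris **316**, 573–577 (1993)
16. Zemel, E.: An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. Inf. Process. Lett. **18**(3), 123–128 (1984)
17. Edelsbrunner, H., O'Rourke, J., Seidel, R.: Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput. **15**(2), 341–363 (1986)
18. Schuler, R.: An algorithm for the satisfiability problem of formulas in conjunctive normal form. J. Algorithms **54**(1), 40–44 (2005)
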